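\documentclass[letterpaper]{article}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde{O}}

\title{Quantum state reconstruction from random Pauli measurements\\ in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state of rank $r$ in dimension $d=2^n$ is determined by $\tO(rd)$ random Pauli expectation values. Existing algorithms spend at least $d^{2-o(1)}$ operations on such data, even for pure states, because this is what they pay for a single gradient. We break this quadratic barrier. We show that \emph{any} $d$ Pauli expectation values of \emph{any} state vector can be computed exactly with $O(d^{1.73})$ operations and nearly linear memory. The same bound holds for multiplying a vector by any linear combination of $d$ Pauli monomials. As a consequence, every rank-$r$ state is stably reconstructed from $\tO(rd)$ random Pauli expectation values with $\tO(r^2d^{1.73})$ operations and $\tO(rd)$ memory. No initial guess is needed, and the cost does not depend on the condition number. A second algorithm keeps the running time subquadratic for all ranks up to $d^{0.32}$. The main step writes a Clifford unitary as the sum of a matrix with few Pauli terms and a matrix of low rank, by interpolation along a cubic curve through the four Pauli matrices.
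\end{abstract}

\section{Introduction}

Quantum state tomography (QST) turns measurement data into a description of the state prepared by a device. The density matrix of $n$ qubits has $d^2=4^n$ entries, and this number appears twice: in the size of the data set, and in the classical computation that fits a state to it.

For states of low rank $r$, compressed sensing reduces the size of the data set. The expectation values of $m=O(rd\poly(\log d))$ random Pauli monomials determine the state \cite{gross}, and one random choice works for all such states at once \cite{liu,flammia}. The input and the factored output then both have size nearly linear in $d$.

The computation has remained quadratic. Gross, Liu, Flammia, Becker and Eisert already noted this drawback when they introduced the method \cite{gross}. In matrix completion, the matrix-vector products inside a solver are sparse and take about $d$ operations. With random Pauli measurements they are dense and take about $d^2$. Non-convex methods later removed the large eigendecompositions \cite{kyrillidis} and lowered the number of iterations \cite{kim,hsu}. In particular, Kim, Kollias, Kalev, Wei and Kyrillidis \cite{kim}, whose work is our starting point, add momentum to factored gradient descent to obtain the \texttt{MiFGD} algorithm. Their complexity comparison charges order $d^2r$ operations to an iteration, against order $d^3$ for convex solvers. At that point, even an algorithm that converged in one iteration would be as slow as writing out the density matrix.

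We ask whether the remaining factor $d^2$ is necessary. There are good reasons to expect that it is. Computing $d$ Pauli expectation values one at a time takes $d^2$ operations. Computing all $d^2$ of them with Walsh--Hadamard transforms takes about as long. A random list has no large commuting subsets that would allow a compromise between the two. Nevertheless, the answer is no. Our contributions are the following.

\begin{itemize}[leftmargin=0.8cm]
\item[$i)$] For every list of $m\geq d$ Pauli monomials, we compute the expectation values of a state vector at an amortized cost of $O(d^{0.73})$ per monomial, which is less than the cost of reading the vector. Linear combinations of the monomials are applied to a vector at the same cost. The algorithm is exact, needs nearly linear memory, and uses no fast matrix multiplication (Theorem~\ref{thm:transform}).
\item[$ii)$] We deduce a reconstruction algorithm for the standard random Pauli model with running time $\tO(r^2d^{1.73})$. It converges globally and tolerates both noise and states that are only close to low rank (Theorem~\ref{thm:recovery}, Corollary~\ref{cor:main}). To our knowledge, it is the first algorithm in this model with an exponent below $2$.
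\item[$iii)$] We show that the bound $\min\{md,d^2\}$ can be improved by a power of $d$ whenever $m=d^{\nu}$ with $0<\nu<2$. The same argument gives subquadratic reconstruction for every rank $r\leq d^{0.32}$ (Theorem~\ref{thm:range}).
\item[$iv)$] We account for the barrier. The restricted isometry property forces $\Omega(d^2)$ products on every bilinear algorithm whose terms have bounded size, including all the methods above (Proposition~\ref{prop:barrier}).
\end{itemize}

\section{Results}

\subsection{Setup}

Let $\sigma_0=I$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices $X,Y,Z$. A \emph{Pauli monomial} is a matrix $\sigma_Q=\sigma_{Q_1}\otimes\cdots\otimes\sigma_{Q_n}$ with $Q\in\{0,1,2,3\}^n$. Its weight $|Q|$ is the number of nonzero letters of $Q$. A list $P_1,\dots,P_m$ of monomials defines the sensing map and its adjoint,
\[
\A(X)_i=\sqrt{d/m}\,\Tr(P_iX),\qquad \A^\dagger(z)=\sqrt{d/m}\,\sum_{i=1}^m z_iP_i .
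\]
We observe $y=\A(\rho^\star)+w$, where $\rho^\star$ is the unknown density matrix and $w\in\mathbb{R}^m$ is noise.

\begin{definition}[Restricted isometry property (RIP)]
The constant $\delta_r$ is the least $\delta$ such that
\[
(1-\delta)\|X\|_F^2\leq\|\A(X)\|_2^2\leq(1+\delta)\|X\|_F^2
\]
for all $X\in\C^{d\times d}$ of rank at most $r$.
\end{definition}

Liu proved that, for every fixed $\delta>0$, a list of $m=O(rd\log^6d)$ independent uniform monomials satisfies $\delta_r\leq\delta$ with high probability \cite[Theorem 2.1]{liu}.

Factored solvers access the list through two tasks:
\begin{itemize}[leftmargin=1.1cm]
\item[(E)] Given $u,v\in\C^d$, compute the $m$ numbers $u^\dagger P_iv$.
\item[(S)] Given $c\in\C^m$ and $v\in\C^d$, compute the vector $\sum_i c_iP_iv$.
\end{itemize}
For example, the \texttt{MiFGD} iteration of \cite{kim} on $d\times r$ factors is
\begin{equation}\label{eq:mifgd}
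U_{t+1}=Z_t-\eta\,\A^\dagger\big(\A(Z_tZ_t^\dagger)-y\big)Z_t,\qquad Z_{t+1}=U_{t+1}+\mu(U_{t+1}-U_t).
\end{equation}
It consists of $r$ instances of (E), $r$ instances of (S), and $O(r(m+d))$ further operations.

Unless stated otherwise, we count arithmetic operations on complex numbers and on $O(n)$-bit indices. We assume $m\leq d^2$, since repeated monomials can be merged. The notation $\tO$ hides factors polynomial in $n$. In statements about reconstruction it also hides factors polylogarithmic in the inverse accuracy and the inverse failure probability. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the trace norm, and $H$ for the binary entropy in bits.

\subsection{A fast subsampled Pauli transform and main results}

\begin{theorem}[Subquadratic tomography (Informal)]
For every list of $m$ Pauli monomials, (E) and (S) can be solved exactly with $O((m+d)d^{0.73})$ operations. From $\tO(rd)$ random Pauli expectation values, every rank-$r$ state can be stably reconstructed with $\tO(r^2d^{1.73})$ operations and $\tO(rd)$ memory.
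\end{theorem}

Formal statements are in the Methods section. The idea is to express all monomials through a single matrix. Let
\begin{equation}\label{eq:C}
C=\tfrac12\big(I-\ii\sigma_1-\ii\sigma_2-\ii\sigma_3\big).
\end{equation}
This is the Clifford unitary whose conjugation action is $\sigma_1\mapsto\sigma_2\mapsto\sigma_3\mapsto\sigma_1$. For $j=0,1,2,3$, the product $\sigma_jC\sigma_jC^\dagger$ therefore equals $I,\ \ii\sigma_3,\ \ii\sigma_1,\ \ii\sigma_2$, respectively. So for each $i$ we can find, qubit by qubit, a monomial $R_i$ and a phase $\phi_i\in\{\pm1,\pm\ii\}$ with
\begin{equation}\label{eq:conj}
P_i=\phi_i\,\big(R_i\,C^{\otimes n}R_i\big)\,(C^\dagger)^{\otimes n}.
\end{equation}
The last factor does not depend on $i$ and is applied to $v$ once. What remains is to handle $m$ Pauli conjugates of $C^{\otimes n}$.

Two kinds of matrices have conjugates that are easy to handle. If $K$ has few Pauli terms, then all the matrices $R_iKR_i$ have the same terms up to sign, and the work can be shared. If $L$ is a short sum of rank-one tensor products, then so is each $R_iLR_i$. The matrix $C^{\otimes n}$ has all $4^n$ Pauli terms and full rank. We prove, however, that
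\begin{equation}\label{eq:split}
C^{\otimes n}=K+L,
\end{equation}
where $L$ has rank $\tO(d^{H(0.194)})$, and every Pauli term of $K$ differs from one of $I^{\otimes n},X^{\otimes n},Y^{\otimes n},Z^{\otimes n}$ on at most $0.459n$ qubits.

To obtain \eqref{eq:split}, we take a $2\times2$ matrix polynomial $M(t)$ of degree three with leading coefficient $2C$. It is proportional to a Pauli matrix at four values of $t$, and its determinant has six roots. The polynomial $M(t)^{\otimes n}$ has degree $3n$. It is therefore determined by $s$ derivatives at each of the four points and $k$ derivatives at each of the six, as soon as $4s+6k\geq3n$. Derivatives of the first kind have few Pauli terms, and derivatives of the second kind have low rank. The two constants above satisfy $4\cdot0.459+6\cdot0.194=3$.

\section{Discussion}

A low-rank state can be recovered from random Pauli data in polynomially less time than it takes to list the entries of its density matrix. The gain comes from the sensing map, so it combines with any gain in the number of iterations. For instance, Theorem~\ref{thm:transform} produces exactly the iterates \eqref{eq:mifgd} at a cost of $O(r(m+d)d^{0.73})$ each. Task (S) is also the basic step of Krylov methods for Hamiltonians given as Pauli sums, and our bounds apply there when the number of terms is exponential in $n$.

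The results are asymptotic, and we report no experiments. The polynomial factors in $n$ and the extra working precision are likely to outweigh the gain at present system sizes. Bit complexity is analyzed for Theorem~\ref{thm:transform}, while the outer iteration is analyzed in exact arithmetic. Our bounds concern the processing of the $m$ estimated expectation values. They do not change the number of copies needed to estimate these values, which is $\Omega(r^2d^2/\log d)$ for two-outcome Pauli measurements at constant trace-norm error \cite{flammia}. We do not know whether (E) can be solved with $d^{1+o(1)}$ operations when $m=d$.

\subsection{Related Work}

{\it Compressed sensing QST.}
The model and its recovery guarantees are due to \cite{gross,liu,flammia}. Faster solvers include factored gradient descent \cite{kyrillidis}, its momentum variant \cite{kim}, and Riemannian or preconditioned methods that improve the dependence on the condition number \cite{hsu,tong}. All of them apply $\A$ and $\A^\dagger$. The fastest implementations we know of treat the monomials separately, treat them in commuting groups, or compute the full Pauli transform \cite{georges}. Each costs $d^{2-o(1)}$ or more on a random list with $m\geq d$. Our outer iteration is not new. It is singular value projection \cite{jain} with randomized subspace iteration \cite{hmt}, a combination used for QST by Becker, Cevher and Kyrillidis \cite{becker}. We include a short analysis so that the total running time is proved in full.

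\medskip\noindent
{\it Fast tomography with other measurements.}
To avoid the quadratic cost, Gross et al.\ \cite{gross} proposed a structured Pauli ensemble, preceded by a pseudorandom unitary when the state is not sufficiently incoherent. Grewal, Gupta, He, Sen and Singhal \cite{grewal} learn pure states to infidelity $\epsilon$ in time $\tO(d/\epsilon)$. They use a designed family of Pauli \emph{basis} measurements and the full $n$-bit outcomes. That is faster than our algorithm when the state is pure and the experiment can be designed accordingly. Neither method processes a given list of random Pauli expectation values, or solves (E) and (S) for general lists.

\medskip\noindent
{\it Matrix rigidity and interpolation.}
Alman and Williams \cite{aw} showed that the Walsh--Hadamard matrix is the sum of a low-rank matrix and a sparse matrix. Dvir and Liu \cite{dl} obtained related decompositions by changing a few values of a function so that its Fourier transform becomes sparse. Although we have not seen it remarked, \cite{aw} already leads to some exponent below $2$ for (E) with $m=d$. In the sum $\sum_x\overline{u(x+a)}(-1)^{b\cdot x}v(x)$, each rank-one term of the kernel $(-1)^{b\cdot x}$ gives one convolution, and the sparse part can be summed directly. Theorem~\ref{thm:range} develops this observation with a decomposition in the style of \cite{aw,dl}. Theorem~\ref{thm:transform} rests on the different identity \eqref{eq:split}, which we believe is new. Interpolation along curves, with or without derivatives, is a known tool in multipoint evaluation \cite{bkw,bgkm}. Hermite interpolation of tensor powers has also been used for stabilizer decompositions \cite{stab}.

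\medskip\noindent
{\it Selected outputs of bilinear maps.}
The recent subquadratic algorithms for 3SUM compute selected entries of a thin matrix product \cite{avw} or of a subset convolution \cite{chan,subset}. They also balance work shared by all outputs against work done for each output. Theorem~\ref{thm:transform} is a result of this type for the Pauli transform. Our proofs do not use these algorithms.

\section{Methods}

\noindent\textbf{The transform.}
Algorithm~\ref{alg:transform} solves (E). Task (S) uses the same decomposition.

\begin{algorithm}[h]
\caption{Subsampled Pauli transform}\label{alg:transform}
\begin{algorithmic}
\STATE {\bfseries Input:} monomials $P_1,\dots,P_m$ and vectors $u,v\in\C^d$.
\STATE Find $R_i$ and $\phi_i$ as in \eqref{eq:conj}, and replace $v$ by $(C^\dagger)^{\otimes n}v$.
\STATE Write $C^{\otimes n}=K+L$ by Lemma~\ref{lem:split}, with $s=\lfloor0.459n\rfloor$ and $k=\lfloor0.194n\rfloor$.
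\STATE Compute all $u^\dagger R_iKR_iv$ by Lemma~\ref{lem:sparse}, and all $u^\dagger R_iLR_iv$ by Lemma~\ref{lem:lowrank}.
\STATE {\bfseries Output:} $\phi_i\,(u^\dagger R_iKR_iv+u^\dagger R_iLR_iv)$ for $i=1,\dots,m$.
\end{algorithmic}
\end{algorithm}

Randomness enters the next two theorems only through index tables that do not depend on the list or on the vectors. The tables are built and verified once, in expected time within the stated bounds. The outputs are always exact.

\begin{theorem}[Subsampled Pauli transform]\label{thm:transform}
For every list of $m$ Pauli monomials on $n$ qubits, (E) and (S) can be solved with
\[
O\big((m+d)\,d^{0.73}\big)
\]
operations and $\tO(m+d)$ memory. If the input entries are Gaussian integers with $b$ bits, the exact output can be computed with $(m+d)\,d^{0.73}\poly(n,b)$ bit operations.
\end{theorem}

The second theorem has a weaker exponent at $m=d$, but it covers all list sizes and treats many columns together.

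\begin{theorem}[All list sizes and higher ranks]\label{thm:range}
Fix $\nu\in(0,2)$, $\theta\in(0,\frac12)$ and $0\leq\gamma\leq0.642\,\theta$. Put $\lambda=\min\{1,2-\nu\}$, and let
\begin{equation}\label{eq:exponent}
e>\max\Big\{2-\lambda\big(1-H(\theta)\big),\ \ \nu+\gamma+H\big(\tfrac12-\theta\big)\Big\}.
\end{equation}
For every list of $m\leq d^\nu$ monomials, every $c\in\C^m$, and all $U,V\in\C^{d\times r}$ with $r\leq d^\gamma$, the numbers $\Tr(U^\dagger P_iV)$ and the matrix $\sum_ic_iP_iV$ can be computed with $O(d^e)$ operations. In particular, for every $\nu\in(0,2)$, (E) and (S) can be solved with an exponent $e<\min\{1+\nu,2\}$.
\end{theorem}

\noindent\textbf{The reconstruction algorithm.}
Algorithm~\ref{alg:recovery} keeps each iterate $X_t$ in factored form and never forms $G_t$. Here square roots and Gaussian samples also count as single operations.

\begin{algorithm}[h]
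\caption{Low-rank reconstruction with implicit gradients}\label{alg:recovery}
\begin{algorithmic}
\STATE {\bfseries Input:} $\A$, $y$, rank $r$, accuracy $\epsilon\in(0,1)$, failure probability $\zeta\in(0,1)$.
\STATE Set $X_0=0$ and $T=\lceil\log_2(1/\epsilon)\rceil$. Let $q$ be the least power of two with $q\geq\log_2(3d^2T/\zeta)$.
\FOR{$t=0$ to $T-1$}
\STATE Compute $z_t=y-\A(X_t)$, which defines $G_t=X_t+\A^\dagger(z_t)$.
\STATE Draw $\Omega\in\C^{d\times2r}$ with independent standard complex Gaussian entries.
\STATE Compute a matrix $W$ whose columns are an orthonormal basis of the range of $G_t^{\,q}\Omega$.
\STATE Set $X_{t+1}=W(W^\dagger G_tW)W^\dagger$.
\ENDFOR
\STATE {\bfseries Output:} $\widehat\rho=X_T$, in factored form.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reconstruction]\label{thm:recovery}
Assume that $6r\leq d$ and that the Pauli sensing map satisfies $\delta_{6r}\leq\frac1{16}$. Let $\rho^\star$ be any density matrix, let $\rho_r$ be its truncation to the $r$ largest eigenvalues, and let $y=\A(\rho^\star)+w$. With probability at least $1-\zeta$, Algorithm~\ref{alg:recovery} returns a Hermitian matrix of rank at most $2r$ such that
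\begin{equation}\label{eq:error}
\|\widehat\rho-\rho^\star\|_F\leq\epsilon+18\|w\|_2+20\Big(\|\rho^\star-\rho_r\|_F+\tfrac{1}{\sqrt r}\|\rho^\star-\rho_r\|_*\Big).
\end{equation}
It uses $O(Tq\cdot rm\,d^{0.73})$ operations and $\tO(m)$ memory.
\end{theorem}

If a positive semidefinite estimate is wanted, one discards the negative eigenvalues of $\widehat\rho$. This is an eigenvalue problem of size at most $2r$, and it does not increase the error.

\begin{corollary}\label{cor:main}
Let $6r\leq d$. With high probability, a list of $m=O(rd\log^6d)$ random monomials has the following property. For every $\rho^\star$ and every $w$, an estimate satisfying \eqref{eq:error} with probability at least $1-\zeta$ can be computed
\begin{itemize}[leftmargin=0.8cm]
\item[$i)$] with $\tO(r^2d^{1.73})$ operations and $\tO(rd)$ memory;
\item[$ii)$] with $\tO(d^{2-c_\gamma})$ operations if $r\leq d^\gamma$ for a fixed $\gamma<0.321$, where $c_\gamma>0$. One may take $c_{1/4}=0.02$.
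\end{itemize}
\end{corollary}

\section{Appendix}

\subsection{Asymptotic complexity comparison}

The table lists the cost of one gradient for a pure state with $m=d\poly(\log d)$ random monomials, up to factors polynomial in $n$.

\begin{center}
\begin{tabular}{lc}
\toprule
Implementation of $\A$ and $\A^\dagger$ & Operations\\
\midrule
One monomial at a time & $d^2$\\
One Walsh--Hadamard transform per commuting group & $d^2$\\
Full Pauli transform & $d^2$\\
Theorem~\ref{thm:range} with $\theta=1/4$ & $d^{1.82}$\\
Theorem~\ref{thm:transform} & $d^{1.73}$\\
\bottomrule
\end{tabular}
\end{center}

The agreement of the first three rows is a consequence of the RIP.

\begin{proposition}\label{prop:barrier}
Suppose that $a_j,b_j\in\C^d$ and $c_j\in\C^m$ satisfy $\A(vu^\dagger)=\sum_{j=1}^N(u^\dagger a_j)(b_j^\dagger v)\,c_j$ for all $u,v\in\C^d$. Then
\[
\sum_{j=1}^N\|a_j\|_2\|b_j\|_2\|c_j\|_2\geq\frac{d^2}{\sqrt{1+\delta_1}}.
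\]
\end{proposition}

\begin{proof}
The hypothesis says that $\sqrt{d/m}\,P_i=\sum_j(c_j)_i\,a_jb_j^\dagger$. Multiply by $\sqrt{d/m}\,P_i$, take the trace, and sum over $i$. This gives $d^2=\sum_jc_j^\top\A(a_jb_j^\dagger)$. Now apply the Cauchy--Schwarz inequality and the RIP to each term.
\end{proof}

In the first three rows of the table, $a_j$ and $b_j$ are unit vectors. They are either standard basis vectors or common eigenvectors of a commuting group. The vector $c_j$ is $\A(b_ja_j^\dagger)$, possibly with some coordinates set to zero. Each term thus has size at most $\sqrt{1+\delta_1}$, and $N\geq d^2/(1+\delta_1)$. A bilinear algorithm with polynomially fewer products must use polynomially large terms that cancel. Ours obtains them from interpolation.

\section{Detailed proofs of the theorems}

We use the standard bounds $\sum_{j\leq\theta n}\binom nj\leq2^{H(\theta)n}$ for $\theta\leq\frac12$, and $\binom nj\geq2^{H(j/n)n}/(n+1)$. A tensor product of $n$ matrices of size $2\times2$ is applied to a vector with $O(nd)$ operations, one factor at a time. In particular, this is the cost of a Walsh--Hadamard transform, and hence of a convolution $(f*g)(z)=\sum_xf(x)g(x+z)$ on $\mathbb F_2^n$. The lemmata cited below are proved in Section~\ref{sec:lemmata}.

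\subsection{Proof of Theorem~\ref{thm:transform}}

Fix the monomials $R_1,\dots,R_m$ from \eqref{eq:conj}. For a $d\times d$ matrix $F$, let $\cost(F)$ denote the number of operations needed for the two tasks
\begin{equation}\label{eq:tasks}
(u,v)\mapsto\big(u^\dagger R_iFR_iv\big)_{i\leq m},\qquad (c,v)\mapsto\sum_ic_iR_iFR_iv .
\end{equation}
Both are linear in $F$. A sum of matrices can therefore be processed one summand at a time, with $O(m+d)$ extra operations per summand and with the workspace reused. By \eqref{eq:conj}, (E) and (S) reduce to \eqref{eq:tasks} for $F=C^{\otimes n}$ with $O(n(m+d))$ operations.

Put $s=\lfloor0.459n\rfloor$, $k=\lfloor0.194n\rfloor$ and $h=\lceil n/2\rceil$. Then $4(s+1)+6(k+1)>3n$, so Lemma~\ref{lem:split} gives $C^{\otimes n}=K+L$.

Since $s<n/2$, each Pauli term of $K$ is within distance $s$ of exactly one constant string. Hence
\[
K=\sum_{j=0}^3\sigma_j^{\otimes n}K_j,
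\]
where each $K_j$ is a combination of monomials of weight at most $s$, with coefficients computable in $\poly(n)$ time. We have $R_i\sigma_j^{\otimes n}K_jR_i=\pm\sigma_j^{\otimes n}R_iK_jR_i$, and the sign is found in $O(n)$ time. The factor $\sigma_j^{\otimes n}$ is applied to $u$ in the first task and to the output in the second. By Lemma~\ref{lem:sparse},
\[
\cost(K)=\tO\big(3^s(m+d)\big)=\tO\big((m+d)\,d^{\,0.459\log_23}\big).
\]
The matrix $L$ is a sum of $6n+1$ matrices of the form treated in Lemma~\ref{lem:lowrank}. Therefore
\[
\cost(L)=\tO\bigg((m+d)\sqrt d\;\frac{\binom nk}{\binom hk}\bigg)=\tO\Big((m+d)\,d^{\,\frac12+H(0.194)-\frac12H(0.388)}\Big).
\]
Now $0.459\log_23<0.7276$, $H(0.194)<0.7098$ and $H(0.388)>0.9634$. Both exponents are thus below $0.7281$, and the gap to $0.73$ absorbs the factors polynomial in $n$. The memory bound is that of the two lemmata.

It remains to bound the bit length. The algorithm uses $\poly(n)$ constants: those of Lemma~\ref{lem:split}, powers of $2$, $3$ and $\ii$, and the entries of a few fixed $2\times2$ matrices. They are Gaussian rationals with $\poly(n)$ bits, so they have a common denominator with $\poly(n)$ bits. Each intermediate value is a sum of $2^{O(n)}$ terms, and each term is a product of at most two input entries and $O(n)$ constants. All values therefore have exact representations with $\poly(n,b)$ bits. \qed

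\subsection{Proof of Theorem~\ref{thm:range}}

For $\alpha\in\mathbb F_2^n$, write $X^\alpha=\bigotimes_l\sigma_1^{\alpha_l}$, and define $Y^\alpha$ and $Z^\alpha$ in the same way. Let $S=\diag(\ii^{|x|})_{x\in\mathbb F_2^n}$. Since $SX^\beta S^\dagger=Y^\beta$, each $P_i$ equals $X^{\alpha_i}SX^{\beta_i}S^\dagger$ up to a phase, for suitable $\alpha_i,\beta_i$. After replacing $V$ by $S^\dagger V$, we must compute the numbers $\Tr(U^\dagger X^{\alpha_i}SX^{\beta_i}V)$.

\medskip\noindent\emph{Splitting $S$.}
Let $k=\lfloor\theta n\rfloor$. The integers $j$ from $\lfloor n/2\rfloor-k$ to $\lfloor n/2\rfloor+k+1$ comprise $k+1$ even and $k+1$ odd values. Let $f_0$ and $f_1$ be the polynomials of degree at most $k$ that agree with $\ii^j$ on the even values and on the odd values, respectively. Let $S_1$ be the diagonal matrix with entries
\[
\tfrac12(f_0+f_1)(|x|)+\tfrac12(-1)^{|x|}(f_0-f_1)(|x|),
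\]
and put $S_2=S-S_1$. A polynomial of degree $k$ in $|x|$ involves only characters of weight at most $k$. Consequently
\[
S_1=\sum_{z\in\mathcal Z}s_zZ^z,\qquad\mathcal Z=\{z:|z|\leq k\text{ or }|z|\geq n-k\},
\]
and one Walsh--Hadamard transform finds the $s_z$. The entry of $S_2$ at $x$ vanishes unless $\big||x|-n/2\big|>\theta n$. Each $X^{\alpha_i}S_2X^{\beta_i}$ thus has at most $2d^{H(1/2-\theta)}$ nonzero entries. Summing these contributions directly costs $\tO(d^{\nu+\gamma+H(1/2-\theta)})$.

Let $\widehat U,\widehat V$ be the unitary Walsh--Hadamard transforms of $U,V$, and put $B=\widehat V\widehat U^\dagger$. We have $X^\alpha Z^zX^\beta=(-1)^{\alpha\cdot z}Z^zX^{\alpha+\beta}$, and the transform exchanges $X$ and $Z$. The contribution of $S_1$ is therefore
\begin{equation}\label{eq:band}
\sum_{z\in\mathcal Z}\ \sum_{x\in\mathbb F_2^n}(-1)^{\alpha_i\cdot z+(\alpha_i+\beta_i)\cdot x}\,s_z\,B_{x,x+z}.
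\end{equation}

\medskip\noindent\emph{The required entries of $B$.}
Apply Lemma~\ref{lem:cover} with $h=2k$. It gives $\tO(\binom nk2^{-h})$ sets $J$ of size $h$ such that each $z\in\mathcal Z$ is constant outside one of them. For a fixed $J$, the positions $(x,x')$ for which $x+x'$ is constant outside $J$ form $2\cdot2^{n-h}$ blocks of size $2^h\times2^h$. Each block of $B$ is the product of a $2^h\times r$ matrix and an $r\times2^h$ matrix, where $r\leq d^{0.642\theta}=O(2^{0.321h})$.

By \cite{vxxz}, the product of an $N\times N^{0.321}$ matrix and an $N^{0.321}\times N$ matrix takes $O(N^{2+\varepsilon})$ operations, for every fixed $\varepsilon>0$. All entries of $B$ in \eqref{eq:band} are thus computed with $\tO(d^{1+H(\theta)+\varepsilon})$ operations. This also covers the cost $\tO(rd)$ of $\widehat U$ and $\widehat V$, because $\gamma\leq H(\theta)$. Since $\lambda\leq1$, we have $1+H(\theta)\leq2-\lambda(1-H(\theta))$.

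\medskip\noindent\emph{The sums \eqref{eq:band}.}
Let $\ell=\lceil\lambda n\rceil$, and consider the $n$ cyclic intervals of $\ell$ coordinates. By averaging, each $z\in\mathcal Z$ has an interval $I$ on which it has at most $\theta\ell$ ones or at most $\theta\ell$ zeros. Choose the first such interval, and group the strings $z$ by the pair $(I,z_I)$. There are at most $2n\,2^{H(\theta)\ell}$ groups.

The part of \eqref{eq:band} from one group is, up to a sign depending on $i$, one entry of the Walsh--Hadamard transform of an array indexed by $(x,z_{I^c})$. The array does not depend on $i$. A group therefore costs $\tO(2^{2n-\ell}+m)=\tO(d^{2-\lambda})$, and all groups together cost $\tO(d^{2-\lambda(1-H(\theta))})$. This proves the bound for the numbers $\Tr(U^\dagger P_iV)$.

\medskip\noindent\emph{The adjoint.}
Once the index tables are fixed, we have an arithmetic circuit for $\sum_ic_i\Tr(U^\dagger P_iV)$. The partial derivatives of this polynomial in the entries of $U^\dagger$ are the entries of $\sum_ic_iP_iV$. Reverse-mode differentiation computes all first partial derivatives of a circuit within a constant multiple of its size \cite{bs}.

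For the last assertion, take $\gamma=0$. If $\nu\leq1$, choose $\theta$ so small that $H(\theta)<\nu$. If $\nu>1$, choose $\theta$ so close to $\frac12$ that $H(\frac12-\theta)<2-\nu$. In both cases the maximum in \eqref{eq:exponent} is below $\min\{1+\nu,2\}$. \qed

\subsection{Proof of Theorem~\ref{thm:recovery} and Corollary~\ref{cor:main}}

Write $\delta=\delta_{6r}$ and $w'=w+\A(\rho^\star-\rho_r)$, so that $y=\A(\rho_r)+w'$. Let $s_1(\cdot)\geq s_2(\cdot)\geq\cdots$ denote singular values. We use the norm
\[
\|F\|_{(3r)}=\Big(\sum_{j\leq3r}s_j(F)^2\Big)^{1/2}=\max\big\{|\langle Y,F\rangle|:\ \rank Y\leq3r,\ \|Y\|_F\leq1\big\}.
\]
By induction, $X_t$ is Hermitian of rank at most $2r$, the residual $z_t$ is real, and $G_t$ is Hermitian. Put $\Delta=\rho_r-X_t$ and
\[
F=G_t-\rho_r=\A^\dagger\A(\Delta)-\Delta+\A^\dagger(w').
\]
If $\rank Y\leq3r$, then every matrix in the span of $Y$ and $\Delta$ has rank at most $6r$. On this span the Hermitian form $\langle\A(\cdot),\A(\cdot)\rangle-\langle\cdot,\cdot\rangle$ has norm at most $\delta$. It follows that
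\begin{equation}\label{eq:F}
\|F\|_{(3r)}\leq\delta\|\Delta\|_F+\sqrt{1+\delta}\,\|w'\|_2 .
\end{equation}
Since $\rank\rho_r\leq r$, Weyl's inequality gives $s_{2r+1}(G_t)\leq s_{r+1}(F)\leq\|F\|_{(3r)}/\sqrt r$.

Let $\Pi=WW^\dagger$. Apply Lemma~\ref{lem:subspace} conditionally on the earlier iterations, with failure probability $\zeta/T$. With probability at least $1-\zeta$, all iterations satisfy
\[
\|G_t-X_{t+1}\|_2\leq\|(I-\Pi)G_t\|_2+\|\Pi G_t(I-\Pi)\|_2\leq4s_{2r+1}(G_t).
\]
The matrix $X_{t+1}-\rho_r$ has rank at most $3r$, so
\[
\|X_{t+1}-\rho_r\|_F\leq\sqrt{3r}\,\|X_{t+1}-G_t\|_2+\|F\|_{(3r)}\leq(4\sqrt3+1)\|F\|_{(3r)}\leq8\|F\|_{(3r)}.
\]
Combining this with \eqref{eq:F} and $\delta\leq\frac1{16}$, we obtain
\[
\|X_{t+1}-\rho_r\|_F\leq\tfrac12\|X_t-\rho_r\|_F+9\|w'\|_2 .
\]
Since $\|\rho_r\|_F\leq1$, this yields $\|X_T-\rho_r\|_F\leq\epsilon+18\|w'\|_2$.

To bound $w'$, split $\rho^\star-\rho_r=D_1+D_2+\cdots$ into blocks of $r$ consecutive eigenvalues, in decreasing order. Then $\|D_{j+1}\|_F\leq\|D_j\|_*/\sqrt r$, and hence
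\[
\|\A(\rho^\star-\rho_r)\|_2\leq\sqrt{1+\delta}\sum_j\|D_j\|_F\leq\sqrt{1+\delta}\,\Big(\|\rho^\star-\rho_r\|_F+\tfrac1{\sqrt r}\|\rho^\star-\rho_r\|_*\Big).
\]
The triangle inequality and $1+18\sqrt{17/16}<20$ give \eqref{eq:error}.

We now count operations. The matrix $X_t$ is stored as a sum of at most $2r$ outer products, so $\A(X_t)$ takes at most $2r$ instances of (E). An iteration multiplies $G_t$ by a matrix with at most $2r$ columns $q+1$ times. Each product takes at most $2r$ instances of (S) and $O(dr^2)$ other operations. Orthonormalization also takes $O(dr^2)$. The RIP makes $\A$ injective on the matrices supported on the first $r$ columns, so $m\geq rd$. Theorem~\ref{thm:transform} now gives the stated time and memory, which proves Theorem~\ref{thm:recovery}.

Part $i)$ of the corollary follows from Liu's theorem at rank $6r$. For part $ii)$, use Theorem~\ref{thm:range} for $\A(X_t)$ and for the products with $\A^\dagger(z_t)$. Its parameters for the number of columns and the list size can be taken arbitrarily close to $\gamma$ and $1+\gamma$. Choose $\theta<\frac12$ so close to $\frac12$ that
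\[
\gamma<0.642\,\theta\qquad\text{and}\qquad1+2\gamma+H(\tfrac12-\theta)<2 .
\]
Both terms in \eqref{eq:exponent} are then below $2$, as is the exponent of $dr^2$. For $\gamma=\frac14$ and $\theta=0.4$, the two terms are below $1.979$ and $1.970$. \qed

\section{Supporting lemmata}\label{sec:lemmata}

Let $|1\rangle=(0,1)^\top$. For $a,b\in\C^2$ and $T\subseteq[n]$, let $\Gamma_T(a,b)$ be the tensor product with the factor $|1\rangle\langle1|$ on each qubit in $T$ and the factor $ab^\top$ on every other qubit. It has rank at most one.

\begin{lemma}[Decomposition of $C^{\otimes n}$]\label{lem:split}
Let $0\leq s,k\leq n$ be integers with $4(s+1)+6(k+1)>3n$. Then $C^{\otimes n}=K+L$, where
\[
K=\sum_Q\kappa_Q\,\sigma_Q,\qquad L=\sum_{x=0}^{6n}\ \sum_{|T|\leq k}\omega_{x,|T|}\,\Gamma_T(a_x,b_x).
\]
The coefficient $\kappa_Q$ depends only on how often each letter occurs in $Q$. It vanishes unless some letter occurs at least $n-s$ times. All the $\kappa_Q$, the $\omega_{x,j}$, and the entries of $a_x,b_x\in\C^2$ are Gaussian rationals that can be computed with $\poly(n)$ bit operations.
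\end{lemma}

\begin{proof}
\emph{The curve.} Let $p(t)=t(t-1)(t-2)(t-3)$ and $\ell_j(t)=p(t)/(t-j)$ for $j=0,1,2,3$. Define
\[
M(t)=\ell_0I-\ii(\ell_1\sigma_1+\ell_2\sigma_2+\ell_3\sigma_3)
=\begin{bmatrix}\ell_0-\ii\ell_3&-\ii\ell_1-\ell_2\\-\ii\ell_1+\ell_2&\ell_0+\ii\ell_3\end{bmatrix}.
\]
The $\ell_j$ are monic cubics. By \eqref{eq:C}, $M(t)^{\otimes n}$ has degree $3n$ and leading coefficient $2^nC^{\otimes n}$. The determinant
\[
f(t)=\det M(t)=\ell_0^2+\ell_1^2+\ell_2^2+\ell_3^2
\]
has degree six. It is positive on the real line, because the $\ell_j$ are real and have no common root. In particular, $f$ is coprime to $p$.

The polynomial $f$ is also coprime to the entry $M_{00}=(t-1)(t-2)(t-3-\ii t)$. Indeed, the only nonreal root of $M_{00}$ is $t_*=\frac32(1+\ii)$. There $\ell_0^2+\ell_3^2=0$, so
\[
f(t_*)=t_*^2(t_*-3)^2\big((t_*-2)^2+(t_*-1)^2\big)=-4\,t_*^2(t_*-3)^2\neq0 .
\]

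\emph{Interpolation.} The modulus $p^{s+1}f^{k+1}$ has degree greater than $3n$. By the Chinese remainder theorem, a polynomial of degree at most $3n$ is a linear function of its remainders modulo $p^{s+1}$ and modulo $f^{k+1}$. Hence there are linear functionals $\Lambda_1,\Lambda_2$ on $\C[t]$, vanishing on the multiples of $p^{s+1}$ and of $f^{k+1}$ respectively, such that
\[
\Lambda_1(\varphi)+\Lambda_2(\varphi)=2^{-n}\cdot(\text{coefficient of }t^{3n}\text{ in }\varphi)\qquad\text{whenever }\deg\varphi\leq3n .
\]
Apply them entrywise, and set $K=\Lambda_1(M^{\otimes n})$ and $L=\Lambda_2(M^{\otimes n})$. Then $K+L=C^{\otimes n}$.

\emph{The matrix $K$.} Suppose that the letter $j$ occurs $n_j$ times in $Q$. The coefficient of $\sigma_Q$ in $M(t)^{\otimes n}$ is
\[
(-\ii)^{n-n_0}\prod_{j=0}^3\ell_j(t)^{n_j}=(-\ii)^{n-n_0}\prod_{j=0}^3(t-j)^{\,n-n_j},
\]
and $\kappa_Q$ is its image under $\Lambda_1$. If $n_j<n-s$ for all $j$, this polynomial is divisible by $p^{s+1}$, so $\kappa_Q=0$.

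\emph{The matrix $L$.} Let $a(t)$ be the first column of $M(t)$, and let $b(t)^\top$ be its first row. Comparing the four entries shows that
\[
M_{00}\,M=a\,b^\top+f\,|1\rangle\langle1| .
\]
Let $g$ be an inverse of $M_{00}$ modulo $f^{k+1}$. Multiply the last identity by $g$ and expand its $n$th tensor power. Terms with more than $k$ factors $f$ vanish modulo $f^{k+1}$, which leaves
\[
M(t)^{\otimes n}\equiv g^n\sum_{|T|\leq k}f^{|T|}\,\Gamma_T\big(a(t),b(t)\big)\pmod{f^{k+1}} .
\]
The entries of $\Gamma_T(a(t),b(t))$ have degree at most $6n$. Let $\chi_0,\dots,\chi_{6n}$ be the Lagrange polynomials for the nodes $0,\dots,6n$. Then $\Gamma_T(a(t),b(t))=\sum_x\chi_x(t)\,\Gamma_T(a(x),b(x))$. Applying $\Lambda_2$ gives the stated form of $L$, with
\[
a_x=a(x),\qquad b_x=b(x),\qquad\omega_{x,j}=\Lambda_2\big(g^nf^j\chi_x\big).
\]
All constants come from polynomial arithmetic and linear systems over $\mathbb Q(\ii)$ whose degrees, dimensions and coefficient lengths are polynomial in $n$.
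\end{proof}

\begin{lemma}[Pauli terms of low weight]\label{lem:sparse}
Let $F=\sum_{|Q|\leq s}\kappa_Q\sigma_Q$, where each $\kappa_Q$ can be computed in $\poly(n)$ time. Then $\cost(F)=\tO(3^s(m+d))$, with $\tO(m+d)$ memory.
\end{lemma}

\begin{proof}
For a setting $\alpha\in\{1,2,3\}^n$ and $A\subseteq[n]$, let $\alpha_A$ be the string that agrees with $\alpha$ on $A$ and is $0$ elsewhere.

\emph{One setting.} Consider a matrix $D=\sum_A\beta_A\sigma_{\alpha_A}$ with given coefficients. Let $W=\bigotimes_lW_l$, where $W_l^{-1}\sigma_{\alpha_l}W_l=\sigma_3$ and the entries of $W_l$ lie in $\{0,\pm1,\pm\ii\}$. Then
\[
D=W\diag(g)W^{-1},\qquad g(x)=\sum_A\beta_A(-1)^{x\cdot1_A},
\]
and $g$ is obtained by one Walsh--Hadamard transform. Let $z_i\in\mathbb F_2^n$ mark the qubits $l$ on which the factor of $R_i$ anticommutes with $\sigma_{\alpha_l}$. Conjugation by $R_i$ multiplies $\sigma_{\alpha_A}$ by $(-1)^{z_i\cdot1_A}$, so it replaces $g(x)$ by $g(x+z_i)$. Put $\psi(x)=(u^\dagger W)_x(W^{-1}v)_x$ and $\widetilde c(z)=\sum_{i:\,z_i=z}c_i$. Then
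\[
u^\dagger R_iDR_iv=(\psi*g)(z_i),\qquad\sum_ic_iR_iDR_iv=W\diag(\widetilde c*g)W^{-1}v .
\]
Thus $\cost(D)=O(n(m+d))$.

\emph{Covering by settings.} It suffices to write $F$ as a sum of $(n+1)3^s$ such matrices, each generated in $\tO(d)$ time. Identify $\{1,2,3\}$ with $\mathbb F_3$. Draw independent uniform matrices $G_0,\dots,G_n\in\mathbb F_3^{n\times s}$. If $|A|\leq s$, the rows of $G_\tau$ indexed by $A$ are linearly independent with probability at least $\prod_{j\geq1}(1-3^{-j})\geq\frac12$. With probability at least $1-2^n2^{-(n+1)}=\frac12$, every such $A$ has an index $\tau$ for which this happens. We check this in $\tO(d)$ time, redraw if necessary, and store the first such index $\tau(A)$.

If $\tau=\tau(A)$ and $\xi$ ranges over $\mathbb F_3^s$, the restriction of $G_\tau\xi$ to $A$ takes every value exactly $3^{s-|A|}$ times. Therefore
\[
F=\sum_{\tau=0}^n\ \sum_{\xi\in\mathbb F_3^s}\ \Bigg[\sum_{|A|\leq s,\ \tau(A)=\tau}3^{|A|-s}\,\kappa_{(G_\tau\xi)_A}\,\sigma_{(G_\tau\xi)_A}\Bigg].
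\]
Each bracket has the form $D$, with the setting $\alpha=G_\tau\xi$. We process the brackets one at a time.
\end{proof}

\begin{lemma}[Covering small sets]\label{lem:cover}
Let $k\leq h\leq n$ and $N=\binom nk/\binom hk$. In expected time $\tO(d+N2^h)$ and with $\tO(d)$ memory, one can find $O(nN)$ subsets of $[n]$ of size $h$, and assign every $T\subseteq[n]$ with $|T|\leq k$ to one of them that contains it.
\end{lemma}

\begin{proof}
A uniform set of size $h$ contains a given such $T$ with probability at least $1/N$. Draw $\lceil(n+1)N\rceil$ sets independently. Some $T$ is left uncovered with probability at most $2^n\exp(-n-1)<\frac12$. Enumerate the subsets of each drawn set, record for every $T$ the first set that contains it, and redraw if some $T$ is missed. The memory bound holds because $N\leq d$.
\end{proof}

\begin{lemma}[Rank-one product terms]\label{lem:lowrank}
Let $h=\lceil n/2\rceil$ and $k\leq h$. Let $F=\sum_{|T|\leq k}\omega_{|T|}\Gamma_T(a,b)$ for given $a,b\in\C^2$ and $\omega_0,\dots,\omega_k\in\C$. Then
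\[
\cost(F)=\tO\bigg((m+d)\sqrt d\;\frac{\binom nk}{\binom hk}\bigg),
\]
with $\tO(m+d)$ memory.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cover}, $F=\sum_JF_J$, where $F_J$ collects the sets $T$ assigned to $J$. It suffices to show that $\cost(F_J)=\tO((m+d)\sqrt d)$. Reorder the qubits so that those of $J$ come last. Then
\[
F_J=(ab^\top)^{\otimes(n-h)}\otimes B,\qquad B=\begin{bmatrix}a&|1\rangle\end{bmatrix}^{\otimes h}\,D\,\Big(\begin{bmatrix}b&|1\rangle\end{bmatrix}^\top\Big)^{\otimes h}.
\]
Here $D$ is diagonal. Its entry at the indicator of $T\subseteq J$ is $\omega_{|T|}$ if $T$ is assigned to $J$, and is zero otherwise. In particular, $B$ is applied to a vector with $O(h2^h)$ operations.

For a prefix $\pi\in\{0,1,2,3\}^j$ with $j\leq n-h$, put
\[
a_\pi=\bigotimes_{l\leq j}\sigma_{\pi_l}a,\qquad b_\pi^\top=\bigotimes_{l\leq j}b^\top\sigma_{\pi_l},\qquad u_\pi^\dagger=u^\dagger(a_\pi\otimes I),\qquad v_\pi=(b_\pi^\top\otimes I)v .
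\]
The prefixes form a tree with $4^j$ nodes at depth $j$. The vectors $u_\pi,v_\pi\in\C^{2^{n-j}}$ are obtained from those of the parent by contracting one qubit, with $O(2^{n-j})$ operations. The whole tree therefore costs
\[
O\Big(\sum_{j\leq n-h}4^j2^{n-j}\Big)=O(2^{2n-h})=O(d^{3/2}).
\]
Sort the monomials by their first $n-h$ letters. If $R_i=\sigma_\pi\otimes R_i'$ for a leaf $\pi$, then
\[
R_iF_JR_i=a_\pi b_\pi^\top\otimes R_i'BR_i' .
\]
For the first task in \eqref{eq:tasks}, we compute $u_\pi^\dagger R_i'BR_i'v_\pi$ at that leaf. This takes $O(h2^h)=\tO(\sqrt d)$ operations per monomial.

For the second task, we compute at each leaf the vector $y_\pi=\sum_ic_iR_i'BR_i'v_\pi$, summing over the monomials with prefix $\pi$. The required output is the sum of $a_\pi\otimes y_\pi$ over all leaves. It is the value at the root of the recursion
\[
y_\pi=\sum_{j=0}^3(\sigma_ja)\otimes y_{\pi j},
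\]
which again costs $O(d^{3/2})$ in total. In a depth-first traversal only the vectors along one path are kept, and their lengths sum to $O(d)$.
\end{proof}

The last lemma is a standard bound for randomized subspace iteration \cite{hmt}. We prove the form used above.

\begin{lemma}[Subspace iteration]\label{lem:subspace}
Let $G\in\C^{d\times d}$ be Hermitian, let $j<d$, and let $\Omega\in\C^{d\times j}$ be standard complex Gaussian. Let $\zeta\in(0,1)$, and let $q\geq\log_2(3d^2/\zeta)$ be a power of two. With probability at least $1-\zeta$, the orthogonal projector $\Pi$ onto the range of $G^q\Omega$ satisfies $\|(I-\Pi)G\|_2\leq2s_{j+1}(G)$.
\end{lemma}

\begin{proof}
Write the spectral decomposition as $G=V_1D_1V_1^\dagger+V_2D_2V_2^\dagger$, where $D_1$ holds the $j$ eigenvalues of largest modulus. The matrices $\Omega_1=V_1^\dagger\Omega$ and $\Omega_2=V_2^\dagger\Omega$ are standard complex Gaussian, and $\Omega_1$ is almost surely invertible. From $(I-\Pi)G^q\Omega=0$ we get
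\[
(I-\Pi)G^q=(I-\Pi)V_2D_2^q\big(V_2^\dagger-\Omega_2\Omega_1^{-1}V_1^\dagger\big).
\]
By Markov's inequality, $\|\Omega_2\|_F^2\leq2dj/\zeta$ except with probability $\zeta/2$. The norm of a row of $\Omega_1^{-1}$ is the inverse of the distance from the corresponding column of $\Omega_1$ to the span of the other columns. The square of this distance is exponential with mean one. Except with probability $\zeta/2$, all $j$ squared distances are at least $\zeta/(2j)$, and then $\|\Omega_1^{-1}\|_F^2\leq2j^2/\zeta$. When both bounds hold,
\[
\|(I-\Pi)G^q\|_2\leq(1+2d^2/\zeta)\,s_{j+1}(G)^q\leq\big(2s_{j+1}(G)\big)^q .
\]
For Hermitian $F$ we have $\|(I-\Pi)F\|_2^2=\|(I-\Pi)F^2(I-\Pi)\|_2\leq\|(I-\Pi)F^2\|_2$. Applying this to $F=G,G^2,G^4,\dots$ gives $\|(I-\Pi)G\|_2^q\leq\|(I-\Pi)G^q\|_2$, which completes the proof.
\end{proof}

\end{document}
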